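# FAILURE OF TWICE EPI-DIFFERENTIABILITY IN LINEAR-QUADRATIC CONTROL WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a strongly convex, strictly feasible, controllable linear-quadratic problem with constant coefficients and three linear state constraints whose value function is not twice epi-differentiable. Near the initial state in question the optimal control is Lipschitzian, but it lacks a directional derivative there, even weakly. With two constraints and an uncontrollable system, the value function can lack a one-sided second-order expansion. Neither failure occurs for a single state constraint of finite order that is inactive at the initial time, provided the control is unconstrained. With a bounded control, one state constraint suffices to give a planar image of a reachable set whose metric projection is not directionally differentiable.

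&nbsp;

Do [6] proved that a metric projection in Hilbert space is directionally differentiable exactly when the indicator of the set is twice epi-differentiable. He also proved that twice epi-differentiability passes from a convex integrand to its integral on $L^p$, $1<p<\infty$, with optimal control as the intended application. These results imply that the solution of a strongly convex linear-quadratic problem with polyhedral *control* constraints is directionally differentiable in the initial state. No information about the switching structure is needed.

We ask how far this extends to polyhedral *state* constraints. In discrete time there is no obstruction, since the solution is piecewise affine [2]. In continuous time, constraints of first order are well understood [7, 11, 13]. For higher order, the differentiability results known to us [3, 12] assume finitely many junction times and linear independence of the active constraints. On the negative side, Kruskal [10] and Shapiro [15] constructed projections without directional derivatives (see also [1]), and Brokate and Christof [4] found such a failure for polyhedral sweeping processes. In those examples the irregularity is built into the set or the input. They leave open the case in which all the data are constant matrices and vectors.

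We show that the extension fails in that case too (Theorem 4.1). In particular, the projection onto the cone of ordered pairs of convex functions, for a natural norm on $H^5\times H^5$, is not directionally differentiable at a pair of polynomials (Corollary 4.3). For a single constraint of any finite order the extension does hold, with no assumption on junction times (Theorem 2.2). Its conclusion fails for two constraints (Theorem 4.4). The last section finds a set like Shapiro's in a triple integrator with bounded control.

Two known ideas enter the examples. Contact times with a third-order constraint can accumulate geometrically, as found by Robbins [14] and by Milyutin (see [5]). A convex function that is quadratically homogeneous under only a discrete group of dilations has no second derivative, as in [15]. In Section 4 a second constraint converts the first phenomenon into the second. The main estimate shows that the optimizer cannot afford to remove the oscillation.

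Below, $s$ is time, $t\downarrow0$ is the perturbation parameter, and $r^\pm=\max\{\pm r,0\}$. On a compact interval, $H^k_*$ denotes the functions in $H^k$ whose derivatives of order less than $k$ vanish at the left endpoint.

## 1. Linear-quadratic problems

**Definition 1.1** [6]. Let $f$ be a closed proper convex function on a Hilbert space, let $z\in\partial f(u)$, and put
$$\Delta_t(\eta)=2t^{-2}\{f(u+t\eta)-f(u)-t\langle z,\eta\rangle\}.$$
Then $f$ is *twice epi-differentiable at $u$ relative to $z$* if $\Delta_t$ Mosco converges to some $\varphi$. This means that, for every $t_n\downarrow0$ and every $\eta$, one has $\liminf\Delta_{t_n}(\eta_n)\ge\varphi(\eta)$ whenever $\eta_n\to\eta$ weakly, and $\Delta_{t_n}(\eta_n)\to\varphi(\eta)$ for some $\eta_n\to\eta$ in norm.

We use the following result [6, Theorem 4.3 and Corollary 4.4].

**(D)** *The function $f$ is twice epi-differentiable at $u$ relative to $z$ if and only if its proximal mapping has one-sided derivatives, in norm, in all directions at $u+z$. For the indicator $\delta_D$ of a closed convex set, this mapping is the projection $P_D$.*

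The problem with initial state $x_0\in\mathbf R^n$ is to minimize
$$J(x_0,u)=\tfrac12\int_0^T\big(|u|^2+x\cdot Qx\big)\,ds+\tfrac12x(T)\cdot Q_1x(T)+\gamma\cdot x(T)$$
over vector-valued $u\in L^2(0,T)$, subject to
$$x'=Ax+Bu,\qquad x(0)=x_0,\qquad Cx(s)\ge d\quad(0\le s\le T).\tag{1.1}$$
All matrices are constant, $Q$ and $Q_1$ are symmetric positive semidefinite, and $C$ has $m$ rows. The optimal value $V(x_0)$ is a closed convex function. Where it is finite, there is a unique optimal control $U(x_0)$.

A row $c$ of $C$ has *order* $k$ if $k$ is the least positive integer with $cA^{k-1}B\ne0$. Suppose $m=1$ and the order $k$ is finite. Let $\Lambda u=Cx$, where $x$ starts at $0$. Then $\Lambda$ maps $L^2$ onto $H^k_*$. Indeed, $(\Lambda u)^{(k)}=CA^{k-1}Bu+CA^kx$, so prescribing this function amounts to solving a linear differential equation.

**Lemma 1.2.** *Let $Cx_0>d$ componentwise and $V(x_0)<\infty$. Assume that $(A,B)$ is controllable, or that $m=1$ and the order is finite. Renorm $L^2$ so that $\frac12\|u\|^2$ is the quadratic part of $J(x_0,u)$, and let $D$ be the set of controls feasible for $x_0$. There are $z\in L^2$, linear maps $W,Z$, and a quadratic polynomial $\pi$ such that, for small $\xi$,*
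$$U(x_0+\xi)=W\xi+P_D(z+Z\xi),\qquad V(x_0+\xi)=\pi(\xi)+\tfrac12\operatorname{dist}(z+Z\xi,D)^2.\tag{1.2}$$

*Proof.* Choose $\delta>0$ so that the optimal trajectory satisfies $Cx>d$ on $[0,\delta]$. There is a linear map $W$ such that the trajectory with initial state $\xi$ and control $W\xi$ satisfies $Cx=0$ on $[\delta,T]$. In the controllable case, steer $\xi$ to zero. In the other case, use the surjectivity of $\Lambda$. Completing the square gives
$$J(x_0+\xi,W\xi+v)=\pi(\xi)+\tfrac12\|v-z-Z\xi\|^2.$$

The constraints on $[\delta,T]$ define a set $D'\supset D$ of controls $v$ that does not depend on $\xi$. Inactive constraints can be dropped from a convex problem, so $P_{D'}(z)=P_D(z)$. For small $\xi$, continuity shows that $v=P_{D'}(z+Z\xi)$ satisfies the constraints on $[0,\delta]$ both for $(x_0,v)$ and for $(x_0+\xi,W\xi+v)$. This proves (1.2). ∎

**Remark 1.3.** Under these hypotheses, $U$ and $\nabla V$ are Lipschitzian near $x_0$, and $\nabla V(x_0+\xi)$ is a continuous affine function of $(\xi,U(x_0+\xi))$. Two consequences follow.

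(a) If $U$ has a weak one-sided derivative in the direction $\xi$, then the second-order difference quotient of $V$ converges at $\xi$.

(b) These quotients are equi-Lipschitzian on bounded sets for small $t$. Hence $V$ is twice epi-differentiable at $x_0$ if and only if they converge pointwise.

## 2. One state constraint

Let $k\ge1$, and let $y\in H^k(0,T)$ be nonnegative with $y(0)>0$. Assume that $y\in C^2[0,T]$ if $k=2$, and that $y\in C^4[0,T]$ if $k\ge3$. Let $\mu$ be a finite positive measure whose support $S$ lies in $\{y=0\}$. The difference quotients of the indicator of $\{\eta\in H^k_*:y+\eta\ge0\}$, at $0$ relative to $-\mu$, are
$$\Delta_t(\eta)=\frac2t\int\eta\,d\mu\quad\text{if }y+t\eta\ge0,\qquad \Delta_t(\eta)=\infty\quad\text{otherwise}.\tag{2.1}$$

For an isolated point $\sigma$ of $S$, put $\varphi_\sigma=0$ if $k=1$. For $k\ge2$ define it as follows, with $0/0=0$ and $r/0=\infty$ for $r>0$.

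1. If $\sigma<T$ and $y''(\sigma)>0$, then $\varphi_\sigma(\eta)=\eta'(\sigma)^2/y''(\sigma)$.
2. If $\sigma<T$ and $y''(\sigma)=0$, then $\varphi_\sigma(\eta)=\infty$ unless $\eta'(\sigma)=0$. When $\eta'(\sigma)=0$, it equals $0$ for $k=2$ and $3(\eta''(\sigma)^-)^2/y^{(4)}(\sigma)$ for $k\ge3$.
3. If $\sigma=T$, then $\varphi_\sigma(\eta)$ equals $0$ when $y'(T)<0$, and $(\eta'(T)^+)^2/y''(T)$ when $y'(T)=0$.

The first case is the familiar envelope term of a nondegenerate touch point [3, 9]. Put
$$\varphi(\eta)=\sum_{\sigma\text{ isolated in }S}\mu(\{\sigma\})\varphi_\sigma(\eta)$$
if $\eta\ge0$ on $\{y=0\}$ and $\eta=0$ on $S$. Put $\varphi(\eta)=\infty$ otherwise.

**Proposition 2.1.** *The functions (2.1) Mosco converge to $\varphi$. Moreover, if $\varphi(\eta)<\infty$ and $\varepsilon>0$, then for all small $t$ there are $\eta_t\in H^k_*$ with*
$$\|\eta_t-\eta\|_{H^k}\le\varepsilon,\qquad\Delta_t(\eta_t)\le\varphi(\eta)+\varepsilon,$$
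*all vanishing on one neighborhood of the accumulation points of $S$.*

*Proof.* Let $\eta_t\to\eta$ weakly along a sequence $t\downarrow0$, with $\Delta_t(\eta_t)$ bounded. The convergence holds in $C^{k-1}$. Since $\eta_t\ge0$ on $\{y=0\}$ and $\int\eta_t\,d\mu\to0$, we have $\eta\ge0$ on $\{y=0\}$ and $\eta=0$ on $S$.

Let $k\ge2$, and let $\sigma$ be isolated in $S$ with $y'(\sigma)=0$. Evaluating $y+t\eta_t\ge0$ at $\sigma+tr$ gives
$$\liminf 2\eta_t(\sigma)/t\ge-y''(\sigma)r^2-2\eta'(\sigma)r,$$
where $r\le0$ if $\sigma=T$. In case 2 with $k\ge3$, adding the inequalities at $\sigma\pm\sqrt t\,r$ also gives
$$\liminf 2\eta_t(\sigma)/t\ge-y^{(4)}(\sigma)r^4/12-\eta''(\sigma)r^2.$$
Take suprema over $r$. Since $\eta_t\ge0$ on $S$, summation over finite sets of isolated points yields $\liminf\Delta_t(\eta_t)\ge\varphi(\eta)$.

It remains to prove the last assertion, which supplies recovery sequences by diagonalization. Let $\varphi(\eta)<\infty$, and let $E$ be the set where $\eta,\dots,\eta^{(k-1)}$ all vanish. It contains $0$ and, by Rolle's theorem, all accumulation points of $S$. Write $E_r$ for its $r$-neighborhood. Choose smooth $\theta_r$ with values in $[0,1]$, equal to $0$ on $E_r$ and to $1$ off $E_{3r}$, with $\theta_r^{(j)}=O(r^{-j})$. Integration from the nearest point of $E$ gives
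$$\|\eta^{(j)}\|_{L^2(E_{3r})}\le (3r)^{k-j}\|\eta^{(k)}\|_{L^2(E_{3r})}\qquad(j\le k).$$
As $\eta^{(k)}=0$ almost everywhere on $E$, Leibniz's rule shows that $\theta_r\eta\to\eta$ in $H^k$. Also $\varphi(\theta_r\eta)\le\varphi(\eta)$.

Fix a small $r$ and put $\tilde\eta=\theta_r\eta$. The set $F=S\cap\operatorname{supp}\tilde\eta$ consists of finitely many isolated points of $S$. It is empty if $k=1$. If $k=2$, it contains no point of case 2, because such points lie in $E$.

Choose a smooth $\beta\ge0$ that vanishes on $S$ and near $E$ and is positive on $\operatorname{supp}\tilde\eta\setminus S$. Require $\beta=(s-\sigma)^2$ near each interior $\sigma\in F$, and $\beta=T-s$ near $T$ if $T\in F$. Choose smooth $\chi_\sigma\ge0$ equal to $1$ near $\sigma$ and vanishing near $E\cup(S\setminus\{\sigma\})$. For $\delta>0$, put
$$\eta_t=\tilde\eta+\delta\beta+t\sum_{\sigma\in F}\big(\tfrac12\varphi_\sigma(\tilde\eta)+\delta\big)\chi_\sigma.$$

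We check that $y+t\eta_t\ge0$ for small $t$. Write $\rho=|s-\sigma|$. Given $\delta'>0$, the following bounds hold on a neighborhood of $\sigma\in F$ independent of $t$.

- In case 1, $y\ge(1-\delta')y''(\sigma)\rho^2/2$ and $\tilde\eta\ge-(|\tilde\eta'(\sigma)|+\delta')\rho$.
- In case 2, $y\ge(1-\delta')y^{(4)}(\sigma)\rho^4/24$ and $\tilde\eta+\delta\beta\ge-\tilde\eta''(\sigma)^-\rho^2/2$.
- In case 3, $\tilde\eta+\delta\beta\ge-\tilde\eta'(T)^+\rho$. Also $y$ is at least a positive multiple of $\rho$ if $y'(T)<0$, and at least $(1-\delta')y''(T)\rho^2/2$ otherwise.

For $\delta'$ small, minimization in $\rho$ gives feasibility near $F$. On the compact remainder of $\operatorname{supp}\tilde\eta$, the function $\tilde\eta+\delta\beta$ is positive at every zero of $y$, so feasibility holds for small $t$. Off $\operatorname{supp}\tilde\eta$ we have $\eta_t\ge0$.

Finally, $\Delta_t(\eta_t)\le\varphi(\eta)+2\delta\mu(S)$. Taking $r$ and then $\delta$ small completes the proof. ∎

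**Theorem 2.2.** *Let $m=1$, let the constraint have finite order, and let $Cx_0>d$. Then $U$ is directionally differentiable at $x_0$ in the norm of $L^2$. The function $V$ is twice epi-differentiable at $x_0$ and has a one-sided second-order expansion in every direction.*

*Proof.* Let $k$ be the order. The problem is feasible because $\Lambda$ is onto. Let $u=U(x_0)$, let $x$ be its trajectory, and put $y=Cx-d$. In Lemma 1.2,
$$D=u+\Lambda^{-1}\{\eta\in H^k_*:y+\eta\ge0\}.$$
The derivative of $J(x_0,\cdot)$ at $u$ annihilates $\ker\Lambda$, so it has the form $\mu\circ\Lambda$. The functional $\mu$ is nonnegative on nonnegative functions and vanishes on functions supported in $\{y>0\}$. Since $y(0)>0$, it is a finite positive measure on $\{y=0\}$. Explicitly,
$$u(s)+B^\top e^{(T-s)A^\top}(Q_1x(T)+\gamma)+\int_s^TB^\top e^{(r-s)A^\top}Qx(r)\,dr=\int K(r-s)\,d\mu(r),$$
where $K(r)=B^\top e^{rA^\top}C^\top$ for $r\ge0$ and $K(r)=0$ for $r<0$.

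If $k\ge2$, then $K\in C^{k-2}(\mathbf R)$. Using this equation and $x'=Ax+Bu$ repeatedly, we obtain $u\in C^{k-2}$. Since $y^{(k)}=CA^kx+CA^{k-1}Bu$, it follows that $y\in C^{2k-2}$.

Proposition 2.1 therefore applies for every $k$. Mosco convergence is preserved under composition with $\Lambda$, which has a bounded right inverse. Thus $\delta_D$ is twice epi-differentiable at $u$ relative to $z-u$. Now apply (D), (1.2) and Remark 1.3. ∎

## 3. Chattering

The following solution is due to Robbins [14]. We give a proof because we need its nondegeneracy.

**Lemma 3.1.** *There are $q\in(0,1)$ and $Y\in C^4(0,\infty)$ with $Y(qs)=q^6Y(s)$ and the following properties. On $[q,1]$, $Y$ is $(s-q)^2(s-1)^2$ times a quadratic that is positive there, and $Y^{(6)}=1$ in the interior. The function $Y^{(5)}$ has a strictly negative jump at every $q^n$.*

*Proof.* Let $q\in(0,1)$ be a root of
$$1-5q^2-11q^3-11q^4-5q^5+q^7=0;\tag{3.1}$$
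numerically, $q\approx0.32$. Put $\beta=3/(2+5q^2+2q^4)$, $\alpha=q^4\beta$, and
$$\begin{aligned}p(r)&=r^2(1-r)^2\{\alpha(1-r)+\beta r-r(1-r)\}\\&=\alpha r^2+(\beta-3\alpha-1)r^3+(3\alpha-2\beta+3)r^4+(\beta-\alpha-3)r^5+r^6.\end{aligned}$$
The expansion in powers of $1-r$ is obtained by exchanging $\alpha$ and $\beta$. The conditions $p^{(j)}(0)=q^{6-j}p^{(j)}(1)$ for $j=2,3,4$ therefore read
$$\alpha=q^4\beta,\qquad\beta-3\alpha-1=q^3(3\beta-\alpha+1),\qquad3\alpha-2\beta+3=q^2(3\beta-2\alpha+3).$$
The first and third hold by the choice of $\alpha,\beta$, and the second reduces to (3.1).

The second also gives $\beta-\alpha-1>0$. Hence the factor in braces, which is $\alpha+(\beta-\alpha-1)r+r^2$, is positive on $[0,1]$. Since $0<\beta-\alpha<3$, we have $p^{(5)}(0)<0<p^{(5)}(1)$. Define
$$Y(s)=\frac{(1-q)^6}{720}\,p\Big(\frac{s-q}{1-q}\Big)$$
on $[q,1]$, and extend it by the scaling rule. ∎

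A second constraint will exert an additional force on this solution. The next lemma shows that the chattering survives it.

**Lemma 3.2.** *There are $T,c>0$ and an even nonnegative $y\in C^4[-T,T]$ such that:*

(a) *the zeros of $y$ are $0$ and points $\pm s_n$, where $T>s_1>s_2>\cdots$, $s_{n+1}/s_n\to q$ and $y''(s_n)>0$;*

(b) *$y^{(6)}=1-|s|-\mu$ as distributions, where $\mu=\sum\mu_n(\delta_{s_n}+\delta_{-s_n})$ is a finite measure made of point masses and $\inf\mu_n/s_n>0$;*

(c) *$y(s)=c^6Y(|s|/c)+o(s^6)$ as $s\to0$.*

*Proof.* Let $v^*=(Y^{(j)}(1))_{j=2,3,4}$. For $(v,\tau)$ near $(v^*,0)$ and $\lambda$ near $Y^{(5)}(1-)$, let $P$ be the polynomial satisfying
$$P^{(6)}(r)=1-\tau r,\qquad P(1)=P'(1)=0,\qquad(P^{(j)}(1))_{j=2,3,4}=v,\qquad P^{(5)}(1)=\lambda.$$
Consider the equations $P(\rho)=P'(\rho)=0$. At the solution given by $Y$, their Jacobian in $(\lambda,\rho)$ is triangular, with diagonal entries $(q-1)^5/120$ and $Y''(q)$. They therefore determine $\lambda$ and $\rho$ smoothly in terms of $(v,\tau)$. The smooth map
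$$F(v,\tau)=\big((\rho^{j-6}P^{(j)}(\rho))_{j=2,3,4},\ \rho\tau\big)$$
fixes $(v^*,0)$.

We use the stable manifold theorem in the following form [8, Theorem 5.1]. At a fixed point of a smooth map there is a local $C^1$ manifold, tangent to the spectral subspace of the eigenvalues of modulus less than one, on which orbits stay near the fixed point and converge to it exponentially. Eigenvalues of modulus one are allowed.

At our fixed point, $d\tau\circ DF=q\,d\tau$. Thus $d\tau$ annihilates every generalized eigenspace except that of $q$, and it does not vanish on the stable subspace. The stable manifold therefore contains a point with $\tau>0$. Let $(v_n,s_n)$ be its orbit and $P_n$ the corresponding polynomials. Define
$$y(s)=s_n^6P_n(s/s_n)\qquad(s_{n+1}\le s\le s_n).$$
By the definition of $F$, the pieces match through the fourth derivative. Each satisfies $y^{(6)}=1-s$.

The $P_n$ converge to the polynomial representing $Y$ on $[q,1]$. Dividing out their two double zeros and using Lemma 3.1, we obtain (a) for large $n$. The jumps $-\mu_n$ of $y^{(5)}$ are such that $\mu_n/s_n$ has a positive limit. Exponential convergence gives $s_n/q^n\to c>0$, which proves (c).

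Also $y^{(j)}=O(s^{6-j})$ for $j\le5$, so the even extension has no additional distributional term at $0$. Choose $T$ small and different from all $s_n$, and renumber the sequence. ∎

Let $\Gamma''(s)=c^6Y(|s|/c)$ with $\Gamma(0)=\Gamma'(0)=0$. Then $\Gamma$ is even, positive off $0$, and satisfies $\Gamma(qs)=q^8\Gamma(s)$. Hence it lies between two positive multiples of $s^8$. Define
$$a(b)=\max_{s\in\mathbf R}\{bs^4-\Gamma(s)\}.\tag{3.2}$$
The maximum is attained at $|s|=O(|b|^{1/4})$. The function $a$ is convex, vanishes for $b\le0$, and is $O(b^2)$. Its slopes at $b$ are therefore $O(|b|)$. In particular, there is a constant $K_0$ such that
$$(1+\varepsilon)bs^4-(1-\varepsilon)\Gamma(s)\le a(b)+K_0\varepsilon b^2\qquad(b\ge0,\ 0<\varepsilon<\tfrac12).\tag{3.3}$$

**Lemma 3.3.** *One has $a(q^4b)=q^8a(b)$, but $a(b)/b^2$ is not constant on $(0,\infty)$.*

*Proof.* The identity follows by scaling $s$. Suppose $a(b)=\alpha b^2$ for $b>0$; necessarily $\alpha>0$. Then (3.2) gives $\Gamma(s)\ge s^8/(4\alpha)$. A maximizer in (3.2) must consequently satisfy $s^4=2\alpha b$ and $\Gamma(s)=s^8/(4\alpha)$. Since $b$ is arbitrary, this identity holds for all $s$. That is impossible, because $\Gamma''$ has positive zeros. ∎

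## 4. Several state constraints

Consider two chains of five integrators. The state is $x=(g,\dots,g^{(4)},h,\dots,h^{(4)})\in\mathbf R^{10}$ and the control is $(g^{(5)},h^{(5)})$. This system is controllable. Take $Q=Q_1=0$ and the constraints
$$g''\ge0,\qquad h''\ge0,\qquad g\ge h.\tag{4.1}$$

**Theorem 4.1.** *For every horizon there are $\gamma,x_0,\xi\in\mathbf R^{10}$ with the following properties. Some trajectory from $x_0$ satisfies (4.1) strictly at all times, and $U$ and $\nabla V$ are Lipschitzian near $x_0$. Moreover,*
$$V(x_0+t\xi)=V(x_0)+t\nabla V(x_0)\cdot\xi+\omega(t)+o(t^2),\tag{4.2}$$
*where $\omega(t)/t^2$ is a nonconstant periodic function of $\log t$. Consequently $V$ is not twice epi-differentiable at $x_0$, and $(U(x_0+t\xi)-U(x_0))/t$ has no weak limit in $L^2$.*

We first construct the data. An affine change of time preserves (4.1) and multiplies the energy by a constant, so we may work on the interval $[-T,T]$ of Lemma 3.2. Define
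$$\bar g''=y,\qquad\bar g(0)=\bar g'(0)=0,\qquad\bar h(s)=|s|^9/9!.$$
Then
$$\bar g-\bar h=\Gamma+o(s^8).\tag{4.3}$$
Decrease $T$, avoiding the points $s_n$, so that $\bar g>\bar h$ off $0$. Let $x_0$ be the state of $(\bar g,\bar h)$ at $-T$. Adding $(2(s+T)^5,(s+T)^5)$ gives a strictly feasible trajectory from $x_0$. Let $\xi$ be the state at $-T$ of the pair $(0,s^4)$.

For $\eta,\zeta\in H^5$, Lemma 3.2(b) and integration by parts give
$$\int\big(\bar g^{(5)}\eta^{(5)}+\bar h^{(5)}\zeta^{(5)}\big)\,ds=\int\eta''\,d\mu+2(\eta-\zeta)(0)+\ell_-+\ell_+,$$
where $\ell_\pm$ are linear forms in the state of $(\eta,\zeta)$ at $\pm T$. Choose $\gamma$ to cancel $\ell_+$. If $(\bar g+\eta,\bar h+\zeta)$ is feasible from $x_0+t\xi$, its cost exceeds that of $(\bar g,\bar h)$ by $t\ell_-(\xi)+e$, where
$$e=\tfrac12\|\eta^{(5)}\|_2^2+\tfrac12\|\zeta^{(5)}\|_2^2+\int\eta''\,d\mu+2(\eta-\zeta)(0).\tag{4.4}$$
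All four terms are nonnegative. In particular, $(\bar g,\bar h)$ is optimal for $t=0$.

**Lemma 4.2.** *For feasible perturbations with $e=O(t^2)$, put $b=\zeta^{(4)}(0)/24$. Then $b=O(t)$, and*
$$(\eta-\zeta)(0)\ge a(b)-o(t^2),\qquad(\eta-\zeta)^{(j)}(0)=o(t)\quad(0\le j\le3).$$

*Proof.* The $H^5$ norms of $\eta$ and $\zeta$ are $O(t)$, and hence so is $b$. Fix $R\ge1$ and let $r=Rt^{1/4}$. The three largest points $s_n$ below $r$ have sizes and mutual distances comparable to $r$. At these points,
$$0\le\eta''(s_n)\le e/\mu_n=O(t^2/r).$$
On $[-r,r]$, the function $\eta''$ differs from its quadratic Taylor polynomial by $O(tr^{5/2})$. Interpolation at the three points gives
$$\sup_{|s|\le r}|\eta''(s)|=O(t^2/r+tr^{5/2})=O(t^{13/8}).\tag{4.5}$$

Feasibility gives $\zeta''(0)\ge0$. Thus, uniformly for $|s|\le r$,
$$\tfrac12\big(\eta(s)+\eta(-s)\big)=\eta(0)+O(t^{17/8}),\qquad\tfrac12\big(\zeta(s)+\zeta(-s)\big)\ge\zeta(0)+bs^4-O(t^{17/8}).$$
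Averaging the constraint $g\ge h$ at $\pm s$ and using (4.3), we obtain
$$(\eta-\zeta)(0)\ge bs^4-\Gamma(s)-o(t^2).$$
For $R$ large, $[-r,r]$ contains a maximizer in (3.2). This proves the first estimate.

Let $p$ be the cubic Taylor polynomial of $\eta-\zeta$ at $0$. On $|s|\le t^{1/4}$, both the Taylor remainder and $\bar g-\bar h$ are $O(t^2)$, so $p\ge-O(t^2)$ there. By (4.4), (4.5) and $\zeta''(0)\ge0$, we also have $p(s)+p(-s)\le O(t^2)$. Hence $|p|=O(t^2)$ on this interval. Therefore $p^{(j)}(0)=O(t^{2-j/4})=o(t)$ for $j\le3$. ∎

*Proof of Theorem 4.1.* Apply Proposition 2.1 to $y$ and $\mu$ with $k=3$. Here $S=\{y=0\}$, and all its isolated points fall under case 1. Thus $\varphi$ is a quadratic form on a linear subspace and is infinite elsewhere. Put
$$\Psi(\eta,\zeta)=\|\eta^{(5)}\|_2^2+\|\zeta^{(5)}\|_2^2+\varphi(\eta'').$$
Let $N$ be the linear space of pairs in $H^5_*\times H^5_*$ with $\Psi<\infty$ and $(\eta-\zeta)^{(j)}(0)=0$ for $j\le3$. Define
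$$\kappa=\inf\{\Psi(\eta,\zeta):(\eta,\zeta)\in N,\ \zeta^{(4)}(0)=24\}.$$
Fix a smooth $\chi$ that vanishes near $-T$ and equals $1$ on a neighborhood of $[-s_1,T]$. The pair $(0,\chi s^4)$ shows that $\kappa<\infty$. Since $\zeta^{(4)}(0)=\int_{-T}^0\zeta^{(5)}\,ds$, we have $\kappa>0$. We shall prove that the minimum of (4.4) is $\omega(t)+o(t^2)$, where
$$\omega(t)=\min_b\{\tfrac12\kappa(b-t)^2+2a(b)\}.\tag{4.6}$$
It suffices to prove each bound along a subsequence of an arbitrary sequence $t\downarrow0$.

*Upper bound.* The minimizer $b_t$ in (4.6) satisfies $\kappa(t-b_t)\in2\partial a(b_t)$. Hence $b_t/t$ stays in a compact subset of $(0,1]$, and we may assume $b_t/t\to\beta>0$. Given a small $\varepsilon>0$, choose $(\eta,\zeta)\in N$ with
$$\zeta^{(4)}(0)=24(\beta-1),\qquad\Psi(\eta,\zeta)\le\kappa(\beta-1)^2+\varepsilon.$$
The zeros of $\eta''$ accumulate at $0$, so $\eta''(0)=\eta'''(0)=0$. Therefore $\zeta''(0)=\zeta'''(0)=0$.

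Apply the last assertion of Proposition 2.1 to $\eta''$ and integrate twice. This gives $\eta_t\in H^5_*$, within $O(\varepsilon)$ of $\eta$ and affine on a fixed neighborhood of $0$, such that $\Delta_t(\eta_t'')\le\varphi(\eta'')+\varepsilon$. Set $c_t=a(t\beta)/t+K_0\varepsilon t$ and
$$\zeta_t=s^4+\zeta+\chi\cdot\big\{(\eta_t-\eta)(0)+(\eta_t-\eta)'(0)s-c_t\big\}.$$
The pair $(\bar g+t\eta_t,\bar h+t\zeta_t)$ starts from $x_0+t\xi$ and satisfies the first constraint in (4.1). Near $0$,
$$\zeta_t''=12\beta s^2+o(s^2),\qquad\eta_t-\zeta_t=c_t-\beta s^4+o(s^4),$$
with remainders independent of $t$. By (3.3) and (4.3), the other two constraints hold on a fixed neighborhood of $0$. Outside it they hold for small $t$, because $\bar h''$ and $\bar g-\bar h$ are bounded below by positive constants. For this pair,
$$e\le\tfrac12\kappa(\beta-1)^2t^2+2a(t\beta)+O(\varepsilon)t^2+o(t^2)=\omega(t)+O(\varepsilon)t^2+o(t^2).$$
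Now let $\varepsilon\downarrow0$.

*Lower bound.* Let $(\eta,\zeta)$ be the optimal perturbation for $t$. The upper bound gives $e=O(t^2)$, so Lemma 4.2 applies. Along a subsequence, $(\eta/t,\zeta/t-s^4)$ converges weakly in $H^5_*\times H^5_*$ to some $(\hat\eta,\hat\zeta)$. By Proposition 2.1, the sum of the first three terms of (4.4), divided by $t^2$, has lower limit at least $\frac12\Psi(\hat\eta,\hat\zeta)$. By Lemma 4.2, $(\hat\eta,\hat\zeta)\in N$. Since $b/t-1\to\hat\zeta^{(4)}(0)/24$, we conclude that
$$e\ge\tfrac12\kappa(b-t)^2+2a(b)-o(t^2)\ge\omega(t)-o(t^2).$$
This proves (4.2).

By Lemma 3.3, $\omega(q^4t)=q^8\omega(t)$. Formula (4.6) defines $\omega$ on all of $\mathbf R$, with $\omega=0$ on $(-\infty,0]$. Taking conjugates gives $\omega^*(r)=(2a)^*(r)+r^2/(2\kappa)$. If $\omega(t)/t^2$ were constant for $t>0$, then $\omega$, and hence $a$, would be positively homogeneous of degree two. This contradicts Lemma 3.3. The remaining assertions follow from Remark 1.3. ∎

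**Corollary 4.3.** *Give $H^5(0,1)$ the squared norm $\sum_{j\le4}g^{(j)}(0)^2+\|g^{(5)}\|_2^2$. The projection in $H^5\times H^5$ onto the cone*
$$\{(g,h): g\text{ and }h\text{ are convex and }h\le g\}$$
*fails to be directionally differentiable at a pair of polynomials of degree at most nine.*

*Proof.* Take the data of Theorem 4.1 on $[0,1]$, and let $w\in\mathbf R^{10}$. Up to a constant, $J+\frac12|x(0)-w|^2$ is half the squared distance from $(g,h)$ to a pair $p_w$ that depends affinely on $w$. Taylor's formula for $\gamma\cdot x(1)$ shows that $p_w$ consists of polynomials of degree at most nine. The initial state of the projection of $p_w$ is the proximal point of $V$ at $w$. By (D), it is not directionally differentiable at $w=x_0+\nabla V(x_0)$. ∎

**Theorem 4.4.** *There is a strictly feasible problem (1.1) with one scalar control and two state constraints, of orders three and five, such that for some $x_0$ with $Cx_0>d$ and some $\xi$,*
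$$V(x_0+t\xi)=V(x_0)+2a(t)+o(t^2).$$
*In particular, $V$ has no one-sided second-order expansion in the direction $\xi$.*

*Proof.* Modify the preceding system by imposing $h^{(5)}=0$, so that $h$ is uncontrolled. Keep only the constraints $g''\ge0$ and $g\ge h$. Use the same $\bar g$ and $\xi$, now with $\bar h=0$, and choose $\gamma$ in the same way. Adding $(s+T)^5$ to $\bar g$ gives strict feasibility.

Every feasible perturbation has $\zeta=ts^4$. Thus (4.3), (4.4) and the proof of Lemma 4.2 remain valid, with $b=t$. By (3.3), the choice $\eta=(a(t)+K_0\varepsilon t^2)\chi$ is feasible for small $t$. It gives $e=2a(t)+2K_0\varepsilon t^2+O(t^4)$. Lemma 4.2 supplies the matching lower bound, and Lemma 3.3 finishes the proof. ∎

The examples of this section satisfy Slater's condition, but not the linear independence conditions of [3, 12]. We do not know whether two constraints suffice for a controllable system.

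## 5. Bounded controls

Control bounds alone are covered by [6, Theorem 5.5], and one state constraint alone by Theorem 2.2. We now combine the two and project in the plane, with no quadratic cost on the control.

**Theorem 5.1.** *For every sufficiently large $M$ there are initial values $y(0)>0$, $y'(0)$, $y''(0)$ with the following property. Let $\mathscr R\subset\mathbf R^2$ be the compact convex set of all pairs*
$$\Big(y'(2),\ \int_0^2y\,ds\Big),$$
*where $y$ has these initial values and satisfies $y\ge0$ and $-M\le y'''\le1$ on $[0,2]$. Then the Euclidean projection onto $\mathscr R$ fails to be directionally differentiable at some point.*

*Proof.* Reverse time. The data are then prescribed at $s=2$, the bounds become $-1\le y'''\le M$, and the first coordinate becomes $-y'(0)$. In this proof $q>0$ is a small free parameter.

*An extremal.* For unknown numbers $a,b,k,\lambda$, put $\alpha=1-aq$, $\beta=1+bq$, $M+1=k/q^2$, and
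$$X(s)=-\frac{s^3}6+\frac{M+1}2\sum_{n\in\mathbf Z}\int_{\alpha q^n}^{\beta q^n}\big((s-r)^+\big)^2\,dr,\qquad\psi(s)=\frac{s^3}6-\frac\lambda2\sum_{n\in\mathbf Z}q^{n-1}\big((s-q^n)^+\big)^2.$$
Both functions are multiplied by $q^3$ when $s$ is replaced by $qs$. We require that $X(1)$, $X'(1)$, $\psi(\alpha)$ and $(\psi(\beta)-\psi(\alpha))/q$ vanish. These four quantities extend analytically to $q=0$, where they equal
$$-\tfrac16+\tfrac12k(a+b),\qquad-\tfrac12+\tfrac12ka^2+k(a+b),\qquad\tfrac16-\tfrac12\lambda,\qquad(a+b)(\tfrac12-\lambda)-\tfrac12\lambda b^2.$$
Eliminating $k$ and $\lambda$ leaves $a^2=a+b=b^2$. Hence $(a,b,k,\lambda)=(2,2,\frac1{12},\frac13)$ is a nondegenerate zero. The implicit function theorem gives a solution for all small $q$, and the resulting $M$ takes all sufficiently large values.

On $[1,1/q]$, the function $\psi$ is a cubic with positive leading coefficient and zeros $\beta$ and $\alpha/q$. Also $\psi(1)>0$, since $\psi'$ is close to $1/6$ on $[\alpha,1]$. Its third zero therefore lies below $1$. It follows that $X'''=M$ where $\psi>0$ and $X'''=-1$ where $\psi<0$.

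At both ends of $[1,1/q]$ we have $X=X'=0$ and, for small $q$, $X''>0$. If $X$ were nonpositive at an interior point, it would have three interior local extrema. Then $X'$ would have five zeros and $X''$ four. But $X''$ consists of three strictly monotone pieces. So $X>0$ between consecutive points $q^n$. Prescribe the data of $X$ at $s=2$.

For a feasible $y=X+\eta$, put $p=-\eta'(0)=-y'(0)$ and $e=\int_0^2\eta\,ds$. Translate $\mathscr R$ so that its points are the pairs $(p,e)$. We have $\psi'''=1-\nu$, where $\nu$ has mass $\lambda q^{n-1}$ at $q^n$. Three integrations by parts, with no boundary terms, give
$$e=\int y\,d\nu-\int\psi\eta'''\,ds\ge\int y\,d\nu\ge0.\tag{5.1}$$
Thus $(0,-1)$ is normal to $\mathscr R$ at the origin. Let $\Delta_t$ be the corresponding difference quotients of $\delta_{\mathscr R}$.

*Scales of small curvature.* For $L=q^n\le1$, the perturbation
$$\eta(s)=\frac{M+1}2\int_{\alpha L}^{\beta L}\big((r-s)^+\big)^2\,dr$$
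is feasible: it is nonnegative and changes the control from $M$ to $-1$ on $(\alpha L,\beta L)$. Put $w=(M+1)(\beta-\alpha)$, so that $qw\to1/3$ as $q\to0$. Then $p\ge w\alpha L^2$ and $e\le w\beta^3L^4/6$. Hence $e\le qp^2$ for small $q$. Along $t=p$, as $n\to\infty$, we obtain
$$(1,e/p)\to(1,0),\qquad\Delta_t(1,e/p)\le2q.\tag{5.2}$$

*Scales of large curvature.* Let $y$ be any feasible function, and assume $q\le1/4$. Let $\pi$ be the quadratic interpolating $y$ at $qL$, $L/2$ and $L$, and let $\Omega$ be the monic cubic with these zeros. The derivative of $y-\pi+\Omega/6$ is convex and has two zeros in $(qL,L)$. It is therefore nonnegative at $0$, so
$$p\le-\pi'(0)+\Omega'(0)/6.$$
The coefficient of $y(L/2)$ in $-\pi'(0)$ is negative, and the other two coefficients are $O(1/L)$ uniformly in $q$. Moreover, $\nu$ has mass at least $L/4$ at each of $qL$ and $L$. Since $y\ge0$, (5.1) yields
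$$p\le K(e/L^2+L^2)$$
with an absolute constant $K$. Along $t=2KL^2$, every sequence $\xi_t\to(1,0)$ consequently satisfies
$$\liminf\Delta_t(\xi_t)\ge1/(2K^2).\tag{5.3}$$

For $q<1/(4K^2)$, (5.2) and (5.3) rule out epi-convergence. By (D), the projection is not directionally differentiable at $(0,-1)$. ∎
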